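# A SHORT CONVERGENCE PROOF FOR HORST'S CONCAVE MINIMIZATION ALGORITHM

Claude

*Autonomous unpublished manuscript*

## Introduction

Let $f$ be a real concave function on an open convex set $A\subset\mathbb R^n$, $n\ge1$. Let $D$ be a nonempty compact convex set and $S^1$ an $n$-simplex with $D\subset S^1\subset A$. We look for $\bar x\in D$ such that

$$f(\bar x)=\min_{x\in D}f(x).\qquad(\text{Problem P})$$

Horst's algorithm [2] replaces $f$ by its affine interpolants on subsimplices of $S^1$. At each step it takes a subsimplex with the lowest bound and bisects it at a longest edge, in the Euclidean sense. This note gives a short proof of the whole convergence theorem of [2].

The original proof is deferred to [3]. It uses the shrinking of nested simplices and an equicontinuity property of the interpolants. Korotov [6, Section 4.1] has shown that a bound on the shape of the simplices, used in [3] to derive equicontinuity, fails in dimension three. Later arguments do not need that bound. The simplest one known to me has three stages.

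1. One shows that nested simplices shrink. A single bisection need not reduce the diameter, so one follows a block of bisections and counts the long edges that survive. Kearfott [5] obtained the factor $\sqrt3/2$ for every $n$ bisections. A recent version of the count, for tetrahedra, is in [6, Section 7].
2. The selected simplices need not be nested, so one passes to the search tree, usually by extracting an infinite path. See [4, Chapter IV] or, for ellipsoids, [1, Theorem 5.1].
3. One closes the gap between the bounds by continuity.

Here the first two stages are replaced by one inequality. We attach to each simplex a number $E(S)$ that contracts by a fixed factor at *every* bisection. A power of $E$, summed over the current simplices, then decreases at every step of the algorithm. No blocks of bisections, edge counts, nested sequences or search tree occur. Apart from elementary analysis, the only result quoted is that a real concave function on an open convex subset of $\mathbb R^n$ is continuous [7, Theorem 10.1]. In particular, Problem P has a solution.

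Lemma 1, the treatment of parts a) and b), and the final continuity step are standard. The median estimate (2) is the classical source of the factor $\sqrt3/2$. The largest distance from a subdivision point to the vertices also appears in Tuy's criteria for exhaustive subdivision (see [4, Chapter VII]). The contribution of this note is to sum the squares of such distances over all vertices, and to derive from this sum a decreasing quantity for the whole algorithm. I have not seen this elsewhere.

Two lemmas come first. We then recall the algorithm and prove the theorem.

## Bisections and affine subfunctions

For an $n$-simplex $S\subset\mathbb R^n$, let $V(S)$ be its set of vertices and $d(S)$ its diameter in the Euclidean norm $|\cdot|$. Since $|x-y|$ is convex in each variable, $d(S)$ is the length of a longest edge.

**Definition 1:**

Let $[a,b]$ be a longest edge of $S$ and $m=(a+b)/2$. The *halves* of $S$ with respect to this edge are the simplex $S'$, in which $m$ replaces the vertex $b$, and the simplex $S''$, in which $m$ replaces $a$.

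Both halves lie in $S$. They are $n$-simplices, because $b=2m-a$ and $a=2m-b$ show that the affine hull is unchanged. They also cover $S$. Indeed, let $x\in S$ have barycentric coordinates $\alpha,\beta$ at $a,b$. If $\alpha\ge\beta$, then $\alpha a+\beta b=(\alpha-\beta)a+2\beta m$ gives $x\in S'$. Otherwise $x\in S''$ by symmetry.

Let $L_S$ denote the affine function that agrees with $f$ on $V(S)$. In barycentric coordinates,

$$L_S\Big(\sum_{v\in V(S)}\lambda_v v\Big)=\sum_{v\in V(S)}\lambda_v f(v).$$

**Lemma 1:**

Let $S\subset A$ be an $n$-simplex. Then

$$\min_{v\in V(S)}f(v)\le L_S(x)\le f(x)\qquad(x\in S),$$

and $L_S\le L_H$ on each half $H$ of $S$.

**Proof:**

The first inequality holds because $L_S(x)$ is a weighted mean of the values $f(v)$. The second is concavity. In particular $L_S(w)\le f(w)=L_H(w)$ at every vertex $w$ of $H$. Both functions are affine, so $L_S\le L_H$ on $H$. ∎

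**Definition 2:**

Put $p=4(n+1)$ and

$$E(S)=\sum_{v\in V(S)}\ \max_{x\in S}|x-v|^2 .$$

**Lemma 2:**

Each half $H$ of an $n$-simplex $S$ satisfies

$$E(H)\le E(S)-\tfrac14\,d(S)^2\le\Big(1-\frac1p\Big)E(S).\tag{1}$$

**Proof:**

Write $d=d(S)$. By symmetry, let $H$ be the half in which $m$ replaces $b$. The term of $b$ in $E(S)$ equals $d^2$, since $|a-b|=d$. The term of $m$ in $E(H)$ is at most $\frac34d^2$, since for all $x\in S$ the parallelogram law gives

$$|x-m|^2=\tfrac12|x-a|^2+\tfrac12|x-b|^2-\tfrac14|a-b|^2\le\tfrac34d^2.\tag{2}$$

The terms of the other vertices do not increase, since $H\subset S$. This proves the first inequality. The second follows from $E(S)\le(n+1)d^2$. ∎

## Description of the algorithm

We restate the algorithm of [2] in terms of the list $\mathcal P^k$ of simplices present at step $k$. All ties may be broken arbitrarily. The initial list $\mathcal P^0$ consists of $S^1$.

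**Step k (k = 0, 1, 2, ...):**

k.1. Among all pairs $(S,x)$ with $S\in\mathcal P^k$ and $x\in D\cap S$, choose a pair $(T^k,x^k)$ minimizing $L_S(x)$. Put $L^k=L_{T^k}$.

k.2. Stop if $L^k(x^k)=f(x^k)$.

k.3. Otherwise obtain $\mathcal P^{k+1}$ from $\mathcal P^k$ by replacing $T^k$ with its two halves with respect to a longest edge. Continue with step $k+1$.

The halves of a simplex cover it, so every list covers $D$. The sets $D\cap S$ in k.1 are therefore not all empty. They are compact and finite in number, so the minimum exists.

## Main properties of the algorithm

**Theorem**

Let $f$, $D$ and $S^1$ be as in the introduction, and let $\bar x$ solve Problem P.

a) Whenever step $k+1$ is reached, $k\ge1$,

$$L^k(x^k)\le L^{k+1}(x^{k+1})\le f(\bar x)\le\min_{j=1,\dots,k+1}f(x^j)\le\min_{j=1,\dots,k}f(x^j).$$

b) In case of termination at step $j$, the point $x^j$ solves Problem P.

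c) If the algorithm never stops, then

$$\lim_{k\to\infty}L^k(x^k)=\lim_{k\to\infty}f(x^k)=f(\bar x).$$

The feasible sequence $\{x^k\}$ has accumulation points, and each of them solves Problem P.

**Proof:**

Let $v^k$ be a vertex of $T^k$ at which $f$ is smallest. We have

$$f(v^k)\le L^k(x^k)\le f(\bar x)\le f(x^k).\tag{3}$$

The first inequality is Lemma 1, and the last holds because $x^k\in D$. For the middle one, take $S\in\mathcal P^k$ containing $\bar x$. Then $L^k(x^k)\le L_S(\bar x)\le f(\bar x)$ by k.1 and Lemma 1.

a) The simplex $T^{k+1}$ is either a member $S$ of $\mathcal P^k$ or a half of such a member $S$. In both cases $x^{k+1}\in D\cap S$, so k.1 and Lemma 1 give

$$L^k(x^k)\le L_S(x^{k+1})\le L^{k+1}(x^{k+1}).$$

The next two inequalities in a) follow from (3), and the last is trivial.

b) If $L^j(x^j)=f(x^j)$, then (3) gives $f(x^j)=f(\bar x)$.

c) Put

$$W_k=\sum_{S\in\mathcal P^k}E(S)^p .$$

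By Lemma 2 and $(1-1/p)^p\le1/e$, each half $H$ of $T^k$ has $E(H)^p\le E(T^k)^p/e$. Hence

$$0\le W_{k+1}\le W_k-\Big(1-\frac2e\Big)E(T^k)^p .$$

Since $e>2$, the sequence $\{W_k\}$ decreases and converges, and so $E(T^k)\to0$. By Definition 2,

$$|x^k-v^k|^2\le E(T^k)\to0 .$$

The function $f$ is uniformly continuous on the compact set $S^1$, so $f(x^k)-f(v^k)\to0$. Thus every term of (3) tends to $f(\bar x)$.

Finally, $\{x^k\}$ lies in the compact set $D$. It therefore has accumulation points, all in $D$. By continuity, $f$ takes the value $f(\bar x)$ at each of them. ∎

**Remarks:**

1. Part c) in [2] asserts that one accumulation point is a solution, and that the lower bounds belonging to any convergent subsequence of $\{x^k\}$ tend to $f(\bar x)$. Both assertions are contained in c) above. Conclusions about all accumulation points are familiar from the later general theory [4], and no novelty is claimed for them.

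2. Iterating (1) shows that a simplex obtained from $S^1$ by $j$ bisections has diameter at most $\sqrt{n+1}\,(1-1/p)^{j/2}\,d(S^1)$. This also proves Lemma 3 of [2], although with a slower rate than Kearfott's.

3. For a regular simplex with $n\ge2$, both halves have the same diameter as the simplex itself, and equality holds throughout (1). So the diameter could not take the place of $E$ in the proof, and for $n\ge 2$ the factor $1-1/p$ is best possible.
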